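\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bd}{\mathbf d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact and Asymptotic Tests for Tree-structured Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We develop goodness-of-fit tests for conditioned Galton--Watson trees on $n$ vertices, based on the subtree spanned by $k$ random leaves. The existing $\chi^2$ and $F$ tests require fixed $k$, large $n$, finite offspring variance and an estimator of that variance. We first show that a randomly weighted path length gives $\chi^2$ and $F$ tests that are exact for every $n$, $k$ and offspring distribution, with nothing to estimate. We then find a necessary and sufficient condition for the $\chi^2$ approximation to the original statistic. For non-binary trees with a third moment its error has exact order $\min(1,k/\sqrt n)$, and an explicit correction extends its range to all $k=o(n)$. Finally, for arbitrary degrees, we determine exactly when the studentized path length is asymptotically normal.
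\end{abstract}
\maketitle

\section{Introduction}
Dendrograms, phylogenies and vascular networks are examples of data in which each observation is a large tree. Conditioned Galton--Watson trees form a broad null model for such data, and the subtree spanned by a few random leaves is a convenient summary with which to test it.

Bharath, Kambadur, Dey, Rao and Baladandayuthapani \cite{BKDRB} developed this idea using the Continuum Random Tree (CRT) of Aldous \cite{Ald}. Let $S_k$ be the length of the subtree spanned by the root and $k$ random leaves. If the offspring distribution is critical with variance $\sigma^2<\infty$ and $k$ is fixed, then $\sigma^2S_k^2/n$ converges in distribution to $\chi^2_{2k}$. Their main result \cite[Theorem 2]{BKDRB} is that, given a consistent estimator of $\sigma^2$, the resulting $\chi^2$ and $F$ tests have the correct size as $n\to\infty$. (The contribution of a tree is printed there as $S_k/\hat\sigma^2$; we use the form that follows from their limiting density.) They note that rates of convergence are lacking. Their application samples up to 40\% of the leaves, a regime that the theorem does not cover.

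Most related work keeps $k$ fixed. Panholzer \cite{Pan} obtained limit laws for subtrees spanned by random vertices, and Blanc-Renaudie \cite{BR} proved convergence of spanned subtrees for general degree sequences. Pek\"oz, R\"ollin and Ross \cite{PRR} obtained Kolmogorov rates in two models: $O(n^{-1/2})$ for uniform binary trees, and $O(n^{-1/2}\log n)$ for random vertices of uniform ordered trees. Estimation of $\sigma$ was studied further in \cite{AGH}. For growing $k$, the closest work known to us is that of Arratia, Garibaldi and Kilian \cite{AGK} on the $k$th collision in the equiprobable birthday problem, which corresponds to Poisson offspring. They embed the collisions in a Poisson process, and obtain a $\chi$ approximation for $k=o(\sqrt n)$ and a normal limit for $k\to\infty$, $k=O(n)$.

These results leave four requirements unmet for general trees:\\
(i) \emph{Exactness}: the size of the test should be known for the trees at hand;\\
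(ii) \emph{No moment conditions}: vertices of very large degree should be allowed;\\
(iii) \emph{No nuisance parameter}: one tree should suffice, without an estimate of $\sigma^2$;\\
(iv) \emph{Freedom in sampling}: the number of sampled leaves should be unrestricted.

Theorem \ref{exact} gives $\chi^2$ and $F$ tests that satisfy (i)--(iv). In the setting of \cite{BKDRB}, our statistic is asymptotically equivalent to theirs. Theorem \ref{rate} supplies the missing rates for every critical offspring distribution with finite variance, and identifies exactly how fast $k$ may grow before the original calibration fails. Theorem \ref{clt} is a necessary and sufficient condition for asymptotic normality of the studentized $S_k$, with no assumption on the degrees.

Section \ref{prelim} fixes notation. Section \ref{gen} constructs the exact tests, and Section \ref{path} treats the unweighted path length. Section \ref{num} works out two examples, and Section \ref{disc} discusses limitations. All proofs are in the Supplementary Material.

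\section{Notation and technical preliminaries}\label{prelim}
\noindent\underline{\emph{Tree representation}}: Trees are finite, rooted and ordered, with edges of unit length. For a tree $\tau_n$ with $n\ge2$ vertices, put $N=n-1$. Let $d_v$ be the degree (number of children) of $v$, let $\bd$ be the multiset of degrees, and let $\ell$ be the number of leaves. Then $\sum_vd_v=N$ and $\sum_v(d_v-1)_+=\ell-1$. A tree is strictly binary if all degrees are $0$ or $2$.

\noindent\underline{\emph{Conditioned Galton--Watson trees}}: Let $\xi$ have distribution $\pi=(\pi_j)_{j\ge0}$. The conditioned Galton--Watson tree gives each tree on $n$ vertices a probability proportional to $\prod_v\pi_{d_v}$. We consider only those $n$ for which some such product is positive. We call $\pi$ critical if $E\xi=1$ and $\pi_1<1$.

\noindent\underline{\emph{Spanned subtrees ($L$-trees)}}: Put the leaves in a uniformly random order $l_1,\dots,l_\ell$. List the vertices on the path from the root to $l_1$, then the new vertices on the path from the root to $l_2$, and so on. Call the resulting list $x_1,\dots,x_n$, and define $M_k$ by $x_{M_k}=l_k$. Then $S_k=M_k-1$ is the number of edges spanned by the root and $l_1,\dots,l_k$. This is the total path length of the $L$-tree of \cite{BKDRB}. We set $M_0=0$, and $M_k=n$ for $k>\ell$.

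\noindent\underline{\emph{Approximation error}}: For a statistic $Y_k$, put $\Delta(Y_k)=\sup_x|P(Y_k\le x)-P(\chi^2_{2k}\le x)|$. For $0\le t\le1$, put
\[
g(d,t)=E\big(\mathrm{Bin}(d,t)-1\big)_+=dt-1+(1-t)^d .
\]

\section{A generative model and exact tests for general trees}\label{gen}
Let vertex $v$ own $d_v$ \emph{slots}, one for each child. In an ordering of the $N$ slots, call position $i$ a \emph{repeat} if its slot has the same owner as an earlier slot. Let $R_m$ be the number of repeats among the first $m$ positions. On the tree, define
\[
Z_i=\sum_{j=1}^i(d_{x_j}-1),\qquad h_i=\frac{Z_{i-1}}{n-i}\qquad(1\le i\le N,\ Z_0=0).
\]
The next lemma is the ordered version of the Foata--Fuchs bijection \cite{FF,ADMM,BR}. The conditional probabilities in it appear in \cite{BR}, and for a single branch in \cite{ABHK}.

\begin{lemma}\label{slots}
A conditioned Galton--Watson tree with randomly ordered leaves can be coupled with an ordering of its slots that is uniform given $\bd$, so that the following hold for $i\le N$. Position $i$ is a repeat exactly when $x_i$ is a leaf, and otherwise its owner is $x_i$. Given $\bd$ and the first $i-1$ slots, position $i$ is a repeat with probability $h_i$.
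\end{lemma}

\subsection{Exact one- and two-sample tests}
Let $e_1,e_2,\dots$ be independent exponential variables with mean one, independent of the tree and of the order of its leaves. For $1\le k<\ell$, define the weighted path lengths
\[
Q_k=2\sum_{i=1}^{M_k}h_ie_i,\qquad \bar Q_k=2\sum_{i=1}^{M_k}h_i .
\]
They use only $n$ and the sampled subtree with its degrees in $\tau_n$. The definition is a discrete form of the classical rescaling of a point process by its compensator \cite{Pap}, used for model checking in \cite{Oga}; compare also the embedding in \cite{AGK}.

\begin{theorem}\label{exact}
For every $\pi$ and $n$, given $\bd$, the variables $Q_1,Q_2-Q_1,\dots,Q_{\ell-1}-Q_{\ell-2}$ are independent and $\chi^2_2$ distributed.

Consequently, consider two samples of independent conditioned Galton--Watson trees, with arbitrary sizes and offspring distributions. In each tree that is not a path, choose $1\le k<\ell$, possibly as a function of its degrees. Let $Q$ and $K$ be the sums of $Q_k$ and $k$ over the first sample, and let $Q'$ and $K'$ be those over the second. Given all the degrees, and provided $K,K'\ge1$, the following hold.
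\begin{enumerate}
\item $Q\sim\chi^2_{2K}$. The critical function
\[
\phi=\one\big\{Q\notin[\chi^2_{\alpha/2,2K},\ \chi^2_{1-\alpha/2,2K}]\big\}
\]
has expectation exactly $\alpha$.
\item $K'Q/(KQ')\sim F_{2K,2K'}$. The critical function
\[
\psi=\one\big\{K'Q/(KQ')\notin[F_{\alpha/2,2K,2K'},\ F_{1-\alpha/2,2K,2K'}]\big\}
\]
has expectation exactly $\alpha$.
\end{enumerate}
\end{theorem}

The endpoints above are the usual quantiles, and the one-sided tests are exact as well. Since the leaves are ordered at random, the probability of rejection given the trees and the sampled sets is invariant to relabelling. The theorem also says that $\sqrt{Q_1},\dots,\sqrt{Q_{\ell-1}}$ are distributed as the first arrival times of a Poisson process with rate $t$. For the rescaled $S_k$, this holds only in the CRT limit.

\subsection{Interpretation and power}
Exact size alone says little about a randomized test. We now show that the randomization is negligible for large critical trees, and that $Q_k$ measures the same feature as the statistic of \cite{BKDRB}. For critical $\pi$ with variance $\sigma^2<\infty$, put
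\[
r(t)=Eg(\xi,t),\qquad W_k=\frac{\sigma^2S_k^2}{n},\qquad W_k^*=2n\,r\Big(\frac{S_k}{n}\Big).
\]
Since $r(t)\sim\sigma^2t^2/2$ as $t\to0$, we have $W_k^*-W_k\to0$ in probability for fixed $k$.

\begin{proposition}\label{equiv}
Let $\pi$ be critical and $1\le k=o(n)$. On the event $k\ge\ell$, whose probability tends to zero, read $Q_k,\bar Q_k$ as $Q_{\ell-1},\bar Q_{\ell-1}$.
\begin{enumerate}
\item $E(Q_k-\bar Q_k)^2=o(k)$ and $\Delta(\bar Q_k)\to0$, even if $\sigma^2=\infty$.
\item If $\sigma^2<\infty$, then $(Q_k-W_k^*)/\sqrt k\to0$ in probability.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{power}
Let $\tau_n$ be arbitrary random strictly binary trees and let $1\le k=o(n)$. Suppose that $S_k^2/(2kn)\to z\in[0,\infty]$ in probability. If $z\in\{0,\infty\}$, or if $z\ne1$ and $k\to\infty$, then the test $\phi$ applied to the single tree $\tau_n$ has power tending to one.
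\end{proposition}

For example, the shape of a Yule or Kingman coalescent tree has mean leaf depth $O(\log n)$. Hence $ES_k=O(k\log n)$, and the test is consistent whenever $k=o(n/\log^2n)$.

\section{Goodness-of-fit tests based on total path length}\label{path}
\subsection{Accuracy of the $\chi^2$ approximation}
The error is governed by
\[
\eps(t)=E\big[\xi^2\min(1,\xi t)\big],\qquad \eps_k=\eps\big(\sqrt{k/n}\big).
\]
Finite variance implies that $\eps(t)\to0$ as $t\to0$. If $E\xi^3<\infty$, then $\eps(t)\asymp t$.

\begin{theorem}\label{rate}
Let $\pi$ be critical with finite variance, and fix $0<\kappa<\pi_0$. There are positive constants $c,C,k_0$, depending only on $\pi$ and $\kappa$, such that the following hold for all large $n$ and all $1\le k\le\kappa n$.
\begin{enumerate}
\item $\Delta(W_k^*)\le C\eps_k$. In particular, $\Delta(W_k^*)\to0$ whenever $k=o(n)$.
\item Suppose that $P(\xi\ge3)>0$. Then $\Delta(W_k)\le C\sqrt k\,\eps_k$, and
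\[
\Delta(W_k)\ge c\min(1,\sqrt k\,\eps_k)\qquad\text{if $k\ge k_0$ or $E\xi^3<\infty$.}
\]
Hence $\Delta(W_k)\to0$ if and only if $\sqrt k\,\eps_k\to0$.
\item Suppose that $P(\xi\ge3)=0$. Then $W_k=W_k^*$, and $\Delta(W_k)\to0$ if and only if $k=o(n)$.
\end{enumerate}
\end{theorem}

In case (2) with a third moment, $\Delta(W_k)\asymp\min(1,k/\sqrt n)$, whereas $\Delta(W_k^*)=O(\sqrt{k/n})$. If $P(\xi>x)\asymp x^{-a}$ with $2<a<3$, the calibration of $W_k$ is valid exactly when $k=o(n^{(a-2)/(a-1)})$. In general $\eps_k\ge E[\xi^2;\xi\ge\sqrt n]$, which can vanish arbitrarily slowly. Thus no sequence $k\to\infty$ is valid for $W_k$ under all finite-variance laws, while every $k=o(n)$ is valid for $W_k^*$.

The bounds extend to samples of trees. The $\chi^2$ and $F$ statistics are monotone in the contribution of each tree. Replacing these contributions one at a time shows that the size of a one-sided test differs from $\alpha$ by at most the sum of the individual errors $\Delta$. For fixed $k$, Slutsky's theorem then recovers the result of \cite{BKDRB}.

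\subsection{Studentization for arbitrary degrees}
Without finite variance, or with $k$ of order $n$, the path length can be calibrated from the observed degrees. For $1\le k\le\ell-2$, let $t\in(0,1)$ be the unique solution of $\sum_vg(d_v,t)=k$. Put $q=1-t$ and
\[
\beta=\frac1N\sum_vd_v(1-q^{d_v-1}),\qquad
\omega^2=\frac1{\beta^2}\Big\{\sum_vq^{d_v}(1-q^{d_v})-(1-\beta)^2Ntq\Big\}.
\]
The proof below shows that $\omega^2>0$.

\begin{theorem}\label{clt}
Take any sequence of pairs $(\bd,k)$ with $1\le k\le\ell-2$. For a conditioned Galton--Watson tree with any offspring distribution, the conditional law of $(S_k-Nt)/\omega$ given $\bd$ converges to $\mathcal N(0,1)$ if and only if $\min(k,\ell-k,\omega)\to\infty$.
\end{theorem}

The statistic depends only on $S_k$, $k$ and $\bd$, and all three quantities in the criterion are observable. A single vertex may have degree of order $n$.

\section{Numerical illustrations}\label{num}
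For $\pi_j=2^{-j-1}$ we have $r(t)=t^2/(1+t)$, so $W_k=(1+S_k/n)W_k^*$. If $k/\sqrt n\to y>0$, Theorem \ref{rate}(1) gives $(W_k-2k)/(2\sqrt k)\Rightarrow\mathcal N(y,1)$. For strictly binary trees with $k/\ell\to u^2\in(0,1)$, formula \eqref{binvar} below gives the limit $\mathcal N(0,(1-u)^2)$. Table \ref{tab} lists the sizes computed from these limits. The test based on $Q_k$ has size exactly $0.05$ in every case.

\begin{table}[ht]\small
\begin{tabular}{|c|cccc||c|cccc|}
\multicolumn{5}{c}{Geometric offspring}&\multicolumn{5}{c}{Strictly binary trees}\\\hline
$k/\sqrt n$&0.25&0.5&1&2&$k/\ell$&0.01&0.1&0.2&0.4\\\hline
Size&0.08&0.13&0.26&0.64&Size&0.034&0.008&0.0015&$4\times10^{-6}$\\\hline
\end{tabular}
\vspace{3mm}
\caption{\footnotesize Limiting size of the upper-tail test based on $W_k$, at nominal level $0.05$.}\label{tab}
\end{table}

\section{Discussion}\label{disc}
Theorems \ref{exact} and \ref{clt} use only the fact that the tree is uniform given its degrees. They test the conditioned Galton--Watson model itself, and do not separate two offspring distributions. Under the model, all information on $\pi$ lies in $\bd$. Because $\phi$ is exact given $\bd$, it can be combined with any test based on the degrees as an independent test.

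Our statistics use the shape of the tree and ignore any measured branch lengths. We have not proved a matching lower bound in Theorem \ref{rate}(2) when $k<k_0$ and $E\xi^3=\infty$; this case does not affect the criterion for convergence. Theorem \ref{clt} comes without a rate, and we make no claim of optimal power.

\newpage
\begin{center}\textbf{SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Definitions and standard results}
We write $P_\bd,E_\bd$ for conditioning on the degrees, and $(x)_j=x(x-1)\cdots(x-j+1)$. Positive constants $c,C$ may change from line to line.

\noindent\underline{\emph{Degree counts}}. For critical $\pi$, the proportion of vertices of degree $j$ tends to $\pi_j$ in probability \cite[Theorem 7.11]{J12}. If also $\sigma^2<\infty$, Kolchin's theorem \cite[Example 2.1]{J16} states that $(\ell-\pi_0n)/\sqrt n\Rightarrow\mathcal N(0,\pi_0(1-\pi_0)-\pi_0^2/\sigma^2)$.

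\noindent\underline{\emph{Stein--Chen equation}}. Let $\Pi$ be Poisson with mean $\mu$. The solution of
\begin{equation}\label{stein}
\mu f(j+1)-jf(j)=\one\{j<k\}-P(\Pi<k),\qquad j\ge0,
\end{equation}
satisfies $|f(j+1)-f(j)|\le\min(1,1/\mu)$ for $j\ge1$ \cite[Lemma 1.1.1]{BHJ}. Solving the recursion gives
\begin{equation}\label{sol}
f(j)=\frac{P(\Pi<k)P(\Pi\ge j)}{jP(\Pi=j)},\qquad j\ge k .
\end{equation}

\noindent\underline{\emph{Efron--Stein inequality}}. If $Y$ is a square-integrable function of independent variables $U_i$, then $\Var Y\le\sum_iE\Var(Y\mid U_j,j\ne i)\le\sum_iE(Y-Y_i)^2$, for any functions $Y_i$ of $(U_j)_{j\ne i}$ \cite[Theorem 3.1]{BLM}.

\section{Technical details and proofs}
\subsection{The exact tests}\ \\
\textbf{Proof of Lemma \ref{slots}}.
Label the vertices by $1,\dots,n$ uniformly at random, and order the leaves by their labels. Given the labelled degree sequence $(d_1,\dots,d_n)$, the labelled ordered tree is uniform. Let $s_i$ be the slot occupied by $x_{i+1}$, for $1\le i\le N$. If $x_i$ is not a leaf, then $x_{i+1}$ is its first listed child, so $s_i$ is the first slot owned by $x_i$. If $x_i$ is a leaf, then the parent of $x_{i+1}$ is some $x_j$ with $j<i$. This vertex already owns $s_j$, so $i$ is a repeat.

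Conversely, every ordering of the slots has $\ell-1$ repeats. Put $x_i=l_j$ if $i$ is the $j$th repeat, let $x_i$ be the owner of $s_i$ otherwise, and put $x_n=l_\ell$. Attach $x_{i+1}$ at slot $s_i$. The owner of $s_i$ is among $x_1,\dots,x_i$, so this builds a tree, and the list of that tree is $x_1,\dots,x_n$. The two maps are inverse to each other, so the ordering is uniform.

After $i-1$ positions, $n-i$ slots remain. Of these, $\sum_{j<i}d_{x_j}-(i-1)=Z_{i-1}$ belong to owners already seen.\qed

\medskip
We record three consequences. First,
\begin{equation}\label{dual}
\{M_k\le m\}=\{R_m\ge k\},\qquad k\ge1,\ m\le N .
\end{equation}
Second, every labelled degree sequence corresponds to exactly $N!$ trees. So $(d_1,\dots,d_n)$ is distributed as $n$ independent copies of $\xi$ conditioned to have sum $N$. Third, suppose that $N'$ uniformly ordered slots include $w$ disjoint pairs, each with a common owner. The number of repeats in the first $j$ positions is at least the number $Y$ of pairs lying there. Two given pairs both lie there with probability $(j)_4/(N')_4\le((j)_2/(N')_2)^2$. Hence $\Var Y\le EY$, and
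\begin{equation}\label{pairs}
EY=w(j)_2/(N')_2,\qquad P(Y<EY/2)\le4/EY .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{exact}}.
Let $I_i$ indicate that position $i$ is a repeat. Fix $\lambda_1,\dots,\lambda_{\ell-1}\ge0$. Put $a_i=\lambda_j$ if $M_{j-1}<i\le M_j$ with $j<\ell$, and $a_i=0$ if $i>M_{\ell-1}$. Both $a_i$ and $h_i$ are determined by the first $i-1$ slots. By Lemma \ref{slots},
\[
\prod_{i\le m}\frac{1+a_iI_i}{1+a_ih_i},\qquad 0\le m\le N,
\]
is a martingale with mean one. At $m=N$, the product of the numerators is the constant $\prod_j(1+\lambda_j)$. Integrating out the $e_i$, and writing $Q_0=0$, we obtain
\[
E_\bd\exp\Big(-\sum_j\lambda_j\frac{Q_j-Q_{j-1}}2\Big)=E_\bd\prod_{i\le N}\frac1{1+a_ih_i}=\prod_j\frac1{1+\lambda_j}.
\]
This proves the first assertion. Parts (1) and (2) follow from the independence of the trees.\qed

\subsection{The $\chi^2$ approximation}
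In this subsection the assumptions of Theorem \ref{rate} hold, and constants depend only on $\pi$ and $\kappa$. On $(0,1]$, the function $\eps(t)$ is nondecreasing, $\eps(t)/t$ is nonincreasing, and $\eps(t)\ge t$. In particular, $\eps_k\ge\eps(n^{-1/2})\ge n^{-1/2}$. We also have
\begin{equation}\label{gb}
t^2\one\{d\ge2\}\le g(d,t)\le dt\min(1,dt),\qquad 0\le\partial_tg(d,t)\le d\min(1,dt).
\end{equation}
Thus $r(t)\asymp t^2$ and $r'(t)\le Ct$. Define the event
\[
\mathcal A=\Big\{\#\{v:d_v\ge2\}\ge\tfrac n2P(\xi\ge2),\quad\sum_vd_v^2\le2nE\xi^2\Big\}.
\]
On $\mathcal A$, all degrees are at most $C\sqrt n\le N/2$.

\begin{lemma}\label{deg}
We have $P(\mathcal A^c)\le C\eps(n^{-1/2})$. For every $u\ge0$ with $Eu(\xi)<\infty$, the sum $U=\sum_vu(d_v)$ satisfies
\begin{gather*}
EU\le CnEu(\xi),\qquad E(U-nEu(\xi))^2\le CnE[u(\xi)^2],\\
|EU-nEu(\xi)|\le C\sqrt n\,E[(1+\xi)u(\xi)].
\end{gather*}
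\end{lemma}
\begin{proof}
Let $p_s$ be the mass function of the sum of $s$ copies of $\xi$. The local limit theorem gives $p_n(N)\ge cn^{-1/2}$. On the period centred at zero, the characteristic function of $\xi$ has modulus at most $e^{-cx^2}$. Fourier inversion therefore gives $p_s(j)\le Cs^{-1/2}$ and $|p_s(j)-p_s(j')|\le C|j-j'|/s$, for multiples $j,j'$ of the span of $\xi$.

Any $s\le\lceil n/2\rceil$ of the labelled degrees have density at most $\max_jp_{n-s}(j)/p_n(N)\le C$ with respect to $\pi^{\otimes s}$. Splitting $U$ into two halves proves the first two moment bounds. The third follows from
\[
|P(d_1=j)-\pi_j|=\pi_j\frac{|p_{n-1}(N-j)-Ep_{n-1}(N-\xi)|}{p_n(N)}\le\frac{C(1+j)\pi_j}{\sqrt n}.
\]
Finally, apply the first bound to $\one\{d>\sqrt n\}$, and the second to $\one\{d\ge2\}$ and $d^2\one\{d\le\sqrt n\}$. This gives
\[
P(\mathcal A^c)\le C\big(nP(\xi>\sqrt n)+n^{-1}+n^{-1}E[\xi^4;\xi\le\sqrt n]\big)\le C\eps(n^{-1/2}).\qedhere
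\]
\end{proof}

Let $G(x)=P(\mathrm{Poisson}(x)\ge k)=P(\chi^2_{2k}\le2x)$. For $t\in(0,1]$, write
\[
\lambda=\lambda(t)=nr(t),\qquad\gamma=\min(1,k/\lambda).
\]
Since $\lambda\asymp nt^2$ and $\eps(t)\le\eps_k\max(1,t\sqrt{n/k})$,
\begin{equation}\label{gam}
\gamma\eps(t)\le C\eps_k,\qquad\gamma\sqrt\lambda\,\eps(t)\le C\sqrt k\,\eps_k .
\end{equation}
Moreover,
\begin{equation}\label{Gb}
\sup_{x\ge\lambda}G'(x)\le\frac{C\gamma}{\sqrt\lambda},\qquad
|G(x)-G(\lambda)-G'(\lambda)(x-\lambda)|\le\frac{C\gamma}{\lambda}(x-\lambda)^2\quad(x\ge0).
\end{equation}
For $\lambda\le4k$, these follow from the bounds $G'\le C/\sqrt k$ and $|G''|\le C/k$ for the Gamma density $G'$. For $\lambda>4k$, Chernoff's bound makes $G'$ and $|G''|$ at most $Ce^{-c\lambda}$ on $[\lambda/2,\infty)$. For $x<\lambda/2$ the remainder is then at most $C\le C'(x-\lambda)^2/\lambda^2$, and $1/\lambda\le\gamma$. The same argument shows that $G'(x)\le Cx^{-1/2}$ for all $x>0$.

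The factor $\gamma$ in the next lemma is what prevents a logarithmic loss in Theorem \ref{rate}.

\begin{lemma}\label{poi}
Let $2\le m\le N$, $t=m/N$ and $\mu=E_\bd R_m$. On $\mathcal A$ we have $\mu\asymp\lambda$ and
\[
|P_\bd(R_m\ge k)-G(\mu)|\le C\gamma\Big(t+\frac1n\sum_vd_v^2\min(1,d_vt)\Big)+\frac C{\sqrt n}.
\]
\end{lemma}
\begin{proof}
All expectations in this proof are conditional on the degrees. Let $X_v$ count the slots of $v$ among the first $m$. Put $B_v=(X_v-1)_+$ and $y_v=d_vt$. Then $R_m=\sum_vB_v$ and $E(X_v)_j\le y_v^j$. Thus $\mu\le\sum_vy_v^2\le Cnt^2$, while \eqref{pairs} gives $\mu\ge cnt^2$.

Delete the slots of $v$ from the ordering, and let $\rho_v(j)$ count the repeats among the first $j$ that remain. The process $\rho_v$ is independent of $X_v$, and $R_m=B_v+\rho_v(m-X_v)$. Let $X_v'$ be a copy of $X_v$ independent of the ordering, and put $B_v'=(X_v'-1)_+$. By \eqref{stein},
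\begin{equation}\label{id}
G(\mu)-P(R_m\ge k)=\sum_vE\Big[B_v\Big\{f\big(1+B_v'+\rho_v(m-X_v')\big)-f\big(B_v+\rho_v(m-X_v)\big)\Big\}\Big].
\end{equation}
Put $D(y)=\sup_{j\ge\max(y,1)}|f(j+1)-f(j)|$. We claim that, for $m/2\le j\le\min(m,N-d_v)$,
\begin{equation}\label{claim}
ED(\rho_v(j))\le C\gamma/\mu,\qquad E[\rho_v(j)D(\rho_v(j))]\le C\gamma .
\end{equation}
Counting all pairs of slots with a common owner gives $E\rho_v(j)\le C\mu$. If $m\ge4$, then \eqref{pairs} gives a constant $c_0\in(0,1/4]$ such that $P(\rho_v(j)<c_0\mu)\le C/\mu$.

If $\mu\le2k/c_0$, then $\gamma\ge c$, and \eqref{claim} follows from $D\le1/\mu$. Otherwise $m\ge\mu>8$, and $J=\lceil c_0\mu\rceil$ satisfies $2k\le J\le\mu/2$. The ratio $P(\Pi\ge i)/P(\Pi=i)$ decreases in $i$. So, for $i\ge J$, formula \eqref{sol} gives
\[
0\le f(i)\le\frac{P(\Pi<k)}{P(\Pi=J)}\le\sum_{s<k}2^{s-J}\le2^{-c_0\mu/2}.
\]
Hence $D(y)\le\mu^{-1}\one\{y<c_0\mu\}+2^{-c_0\mu/2}$. The two expectations in \eqref{claim} are then at most $C/\mu^2$ and $C/\mu$. Since $\gamma\ge c/\mu$, the claim follows.

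Now condition on $X_v$ and $X_v'$ in \eqref{id}. Only $B_v\ge1$ contributes, and then both arguments of $f$ are at least one. Suppose first that $X_v,X_v'\le m/2$. By \eqref{claim}, changing $B_v$ to $1+B_v'$ costs at most $C\gamma(B_v-1+B_v')/\mu$ in expectation. Next move the argument of $\rho_v$ from $m-X_v$ to $m-X_v'$ in unit steps. The step between $j-1$ and $j$ costs nothing unless position $j$ of the reduced ordering is a repeat, and then it costs at most $D(\rho_v(j))$. The set of the first $j$ remaining slots determines $\rho_v(j)$. Given this set, its last element is uniform, and at most $2\rho_v(j)$ of its elements share an owner with another element. So each step costs at most $(2/j)E[\rho_v(j)D(\rho_v(j))]\le C\gamma/m$.

If instead $\max(X_v,X_v')>m/2$, the two arguments of $f$ differ by at most $2(X_v+X_v')\le4(X_v+X_v')^2/m$. Altogether, the modulus of \eqref{id} is at most
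\begin{multline*}
C\gamma\sum_v\Big\{\frac{E[B_v(B_v-1)]+(EB_v)^2}{\mu}+\frac{E[B_v(X_v+X_v')]}m\Big\}\\
+\frac{4\min(1,1/\mu)}m\sum_vE[B_v(X_v+X_v')^2].
\end{multline*}
We have $B_v\le\min(X_v,(X_v)_2)$ and $B_v(B_v-1)\le\min((X_v)_2,(X_v)_3)$. Also $B_vX_v=(X_v)_2$ and $B_vX_v^2=(X_v)_3+2(X_v)_2$. So the two numerators in braces are at most $2y_v^2\min(1,y_v)$ and $2y_v^2$, which gives the first term in the lemma. The last expectation is at most $C(y_v^2+y_v^3)$, and $y_v\le C\sqrt\mu$ on $\mathcal A$. The last term is therefore at most $C\min(\mu,1)(1+\sqrt\mu)/m\le C\sqrt\mu/m\le C/\sqrt n$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{rate}(1)}.
Keep the notation of Lemma \ref{poi}, and put $\tilde\mu(t)=\sum_vg(d_v,t)$. We have
\[
E_\bd B_v=d_vt-1+\prod_{0\le i<d_v}\Big(1-\frac m{N-i}\Big)_+ .
\]
The $i$th factor is at most $1-t$, and on $\mathcal A$ it is at least $1-t-2ti/N$. Hence
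\begin{equation}\label{mm}
\mu\le\tilde\mu\ \text{ always},\qquad\tilde\mu-\mu\le Ct\ \text{ on }\mathcal A .
\end{equation}
So $|G(\mu)-G(\tilde\mu)|\le Ct/\sqrt\mu\le C/\sqrt n$ on $\mathcal A$. Lemma \ref{deg} and \eqref{gb} give
\begin{equation}\label{mv}
|E\tilde\mu-\lambda|\le C\sqrt\lambda\,\eps(t),\qquad E(\tilde\mu-\lambda)^2\le C\lambda\eps(t).
\end{equation}
By \eqref{Gb}, $|EG(\tilde\mu)-G(\lambda)|\le C\gamma\eps(t)$. Now average Lemma \ref{poi} over $\mathcal A$, and use Lemma \ref{deg} and \eqref{gam}. We obtain
\[
|P(R_m\ge k)-G(\lambda(m/N))|\le C\big(\gamma\eps(t)+n^{-1/2}+P(\mathcal A^c)\big)\le C\eps_k .
\]
The bound $C\eps_k$ also holds for $m=1$, because $R_1=0$ and $G(\lambda)\le\lambda\le C/n$.

The derivative of $t\mapsto G(\lambda(t))$ is at most $C\lambda^{-1/2}nt\le C\sqrt n$. Also $G(\lambda(1))=G(n\pi_0)\ge1-C/n$, by Chebyshev's inequality and $k\le\kappa n$. Apply \eqref{dual} with $m=\lfloor nt\rfloor+1$ when $nt<N$, and use $S_k\le N$ otherwise. This gives
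\begin{equation}\label{main}
\sup_{0\le t\le1}|P(S_k\le nt)-G(\lambda(t))|\le C\eps_k .
\end{equation}
Since $r$ is continuous and strictly increasing, part (1) follows.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{rate}(2)}.
Put $\lambda_0(t)=n\sigma^2t^2/2$, so that $\{W_k\le2\lambda_0(t)\}=\{S_k\le nt\}$. By Taylor's formula,
\[
\lambda_0(t)-\lambda(t)=nE\Big[\xi(\xi-1)\int_0^t(t-s)\{1-(1-s)^{\xi-2}\}\,ds;\ \xi\ge3\Big].
\]
For $\xi\ge3$, the expression in braces is of order $\min(1,\xi s)$. The values $\xi\le2$ contribute at most $8t$ to $\eps(t)$, while the values $\xi\ge3$ contribute at least $ct$. Therefore
\begin{equation}\label{gap}
\lambda_0(t)-\lambda(t)\asymp\lambda(t)\eps(t),\qquad0<t\le1 .
\end{equation}
By \eqref{Gb} and \eqref{gam}, $0\le G(\lambda_0)-G(\lambda)\le C\sqrt k\,\eps_k$. Together with \eqref{main}, this proves the upper bound.

For the lower bound, choose $t$ with $\lambda(t)=k$. Then $\eps(t)\asymp\eps_k$. Since $G'\ge c/\sqrt k$ on $[k,k+\sqrt k]$, relations \eqref{main} and \eqref{gap} give
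\[
\Delta(W_k)\ge c_1\min(1,\sqrt k\,\eps_k)-C_1\eps_k .
\]
This suffices if $k\ge k_0:=(2C_1/c_1)^2$ and $\eps_k\le c_1/(2C_1)$.

If $\eps_k>c_1/(2C_1)$, then $k\ge cn$. Choose $t$ with $\lambda(t)=(1-\delta)k$. For a small constant $\delta>0$, relation \eqref{gap} gives $\lambda_0(t)\ge(1+\delta)k$, so $G(\lambda_0(t))\to1$. On the other hand, with $m=\lfloor nt\rfloor+1$, Markov's inequality, \eqref{mm} and \eqref{mv} give $P(S_k\le nt)\le ER_m/k\le1-\delta+o(1)$. Thus $\Delta(W_k)\ge\delta/2$.

If $k<k_0$, then \eqref{main} gives $P(S_k\le C\sqrt n)\ge1/2$. So $W_k$ has an atom of mass at least $c/\sqrt n$, and $\Delta(W_k)\ge c/(2\sqrt n)$. This is of order $\sqrt k\,\eps_k$ when $E\xi^3<\infty$. Finally, $\sqrt k\,\eps_k\to0$ for bounded $k$, so the two bounds imply the stated criterion.\qed

\medskip
Part (3) is proved after Theorem \ref{clt}.

\subsection{The normal approximation}\ \\
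\textbf{Proof of Theorem \ref{clt}}.
We condition on the degrees throughout; constants do not depend on them. In the spirit of the Poisson embedding of \cite{CP}, order the slots by independent uniform marks on $(0,1)$. Let $X_v(s)$ count the marks of $v$ that are at most $s$, and put
\[
V(s)=\sum_v\one\{X_v(s)\ge1\},\qquad R(s)=\sum_v(X_v(s)-1)_+ .
\]
Write $a(s)=EV(s)$ and $b(s)=ER(s)$, so that $a(s)+b(s)=Ns$ and $b(t)=k$. Let $T$ be the first time at which $R$ reaches $k$. By Lemma \ref{slots}, $M_k=k+V(T)$, so
\begin{equation}\label{SV}
S_k-Nt=V(T)-a(t)-1 .
\end{equation}
Put $\theta=a'(t)/b'(t)=(1-\beta)/\beta>0$ and $H=tq\,b'(t)$. The binomial variable $V(t)+R(t)$ has variance $Ntq$, and its covariance with $V(t)$ is $tq\,a'(t)=(1-\beta)Ntq$. Since $\beta(V-\theta R)=V-(1-\beta)(V+R)$, it follows that $\omega^2=\Var(V(t)-\theta R(t))$.

\emph{Step 1: variance bounds.} The function $b'(s)=\sum_vd_v(1-(1-s)^{d_v-1})$ is increasing and concave, with $b'(0)=0$. So $b'(s)/b'(t)$ lies between $1$ and $s/t$. Integrating over $[0,t]$ and $[t,1]$ gives
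\begin{equation}\label{kH}
\tfrac12tb'(t)\le k\le tb'(t),\qquad qb'(t)\le\ell-1-k\le qb'(t)/t .
\end{equation}
With $k_*=\min(k,\ell-1-k)$, this implies $k_*/4\le H\le2k_*$.

Consider a slot with mark $U$, and let $A$ be the least other mark of its owner, with $A=\infty$ if there is none. Deleting the slot lowers $R(s)$ by $\one\{\max(U,A)\le s\}$. The probabilities $P(A\le s)$ sum to $b'(s)$ over all slots. The Efron--Stein inequality and $sb''(s)\le b'(s)$ therefore give, for $s<s'$,
\begin{equation}\label{ES}
\Var R(t)\le H,\qquad\Var(R(s')-R(s))\le s'b'(s')-sb'(s)\le2(b(s')-b(s)).
\end{equation}
Next condition on the least mark of each vertex, which determines $V(t)$. If $d_v\ge2$ and its least mark is $s\le t/2$, then $X_v(t)-1$ is conditionally binomial, with variance
\[
(d_v-1)\frac{(t-s)q}{(1-s)^2}\ge\frac{d_vtq}4 .
\]
This event has probability $1-(1-t/2)^{d_v}\ge(1-q^{d_v-1})/2$. Summing over $v$ yields $\omega^2\ge\theta^2H/8$. Hence
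\begin{equation}\label{om}
\theta\sqrt H\le3\omega,\qquad\sqrt{\Var V(t)}\le\omega+\theta\sqrt H\le4\omega .
\end{equation}

\emph{Step 2: normality at time $t$.} Assume that $k_*,\omega\to\infty$, so that $H\to\infty$. Call $v$ \emph{large} if $d_vt>H^{1/8}$, and \emph{small} otherwise. Eventually every large $v$ has $1-q^{d_v-1}\ge1/2$, so $\sum_{\rm large}d_vtq\le2H$. Thus, uniformly in $s\ge t/2$,
\begin{equation}\label{large}
\sum_{\rm large}d_vtq(1-s)^{d_v-1}\le4He^{-H^{1/8}/2}\to0 .
\end{equation}
In particular, $\sum_{\rm large}q^{d_v}\to0$.

Vertex $v$ contributes $(1+\theta)\one\{X_v(t)\ge1\}-\theta X_v(t)$ to $V(t)-\theta R(t)$. For large $v$, replace the indicator by one. The total change has standard deviation $o(1+\theta)=o(\omega)$. What remains is a sum of independent terms, one for each small vertex and one for each slot of a large vertex.

We check Lyapunov's condition. Write $B_v=(X_v(t)-1)_+$ and $y=d_vt$. If $t\le1/2$ and $v$ is small with $d_v\ge2$, then
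\[
EB_v^3\le y^2+y^3\le C(1+y)^2\,yq(1-q^{d_v-1})\le CH^{1/4}d_vtq(1-q^{d_v-1}).
\]
If $t>1/2$ and $v$ is small, then $B_v\le2H^{1/8}$, so $E|B_v-EB_v|^3\le2H^{1/8}\Var B_v$. In both cases $\sum_{\rm small}E|B_v-EB_v|^3\le CH^{5/4}$. The indicators $\one\{X_v(t)\ge1\}$ have third absolute central moments summing to at most $\Var V(t)$. The slots of large vertices contribute at most $2\theta^3H$. By \eqref{om}, the total is at most $C(\omega^2+\theta^3H^{5/4})=o(\omega^3)$. Therefore
\begin{equation}\label{lin}
\{V(t)-a(t)-\theta(R(t)-k)\}/\omega\Rightarrow\mathcal N(0,1).
\end{equation}

\emph{Step 3: passage to time $T$.} Put $\delta=\sqrt H/b'(t)=tq/\sqrt H$, which is $o(\min(t,q))$, and fix $x\in\mathbb R$. For $|s-t|\le|x|\delta$, we have $b'(s)/b'(t)\to1$ uniformly. By \eqref{ES},
\begin{equation}\label{Rinc}
R(t+x\delta)-R(t)=x\sqrt H+o_P(\sqrt H).
\end{equation}
On the same range, $((1-s)/q)^{d_v-1}=1+O(H^{-3/8})$ uniformly over small $v$ with $d_v\ge1$. Together with \eqref{large}, this gives $a(t+x\delta)-a(t)=(1+o(1))x\delta a'(t)+o(1)$. Here $\delta a'(t)=\theta\sqrt H\le3\omega$. Up to sign, the increment of $V$ is a sum of independent indicators, so its variance is $O(\omega)$. Hence
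\begin{equation}\label{Vinc}
V(t+x\delta)-V(t)=x\theta\sqrt H+o_P(\omega).
\end{equation}
By monotonicity and \eqref{om}, both \eqref{Rinc} and \eqref{Vinc} hold uniformly for $x$ in compact sets. The variable $\zeta=(R(t)-k)/\sqrt H$ is tight by \eqref{ES}, so \eqref{Rinc} gives $(T-t)/\delta=-\zeta+o_P(1)$. Then \eqref{Vinc} gives $V(T)=V(t)-\theta(R(t)-k)+o_P(\omega)$. With \eqref{SV} and \eqref{lin}, this proves sufficiency.

\emph{Step 4: necessity.} The statistic lives on a lattice of spacing $1/\omega$, so a normal limit forces $\omega\to\infty$. Since $H\ge1/4$, we have $\theta\le6\omega$. Now $a(t)-ta'(t)=\sum_vP(X_v(t)\ge2)\le k$, so \eqref{kH} gives
\[
V(T)-a(t)\ge-a(t)\ge-k-\theta tb'(t)\ge-k-12k\omega .
\]
Since $V(T)$ is at most the number of non-leaves, we also have
\[
V(T)-a(t)\le\sum_{v:\,d_v\ge1}q^{d_v}\le qa'(t)=\theta qb'(t)\le6(\ell-1-k)\omega .
\]
If $k$ or $\ell-k$ is bounded along a subsequence, the statistic is therefore bounded on one side along it. This rules out a normal limit.\qed

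\medskip\noindent\textbf{Proof of Theorem \ref{rate}(3)}.
Here $\pi_0=\pi_2=\sigma^2/2$ and $r(t)=\sigma^2t^2/2$. So $W_k=W_k^*$, and part (1) gives sufficiency.

If $k\ne o(n)$, pass to a subsequence on which $k/n\to\pi_0u^2$ with $0<u<1$. Exactly $\ell-1$ vertices have degree two. In Theorem \ref{clt} we thus have $t^2=k/(\ell-1)\to u^2$ and $\beta=2(\ell-1)t/N\to\sigma^2u$ in probability. Substitution gives $\beta^2\omega^2=k(1-t^2-2\beta q)\ge kq^2$, so $\omega$ is of order $\sqrt n$. Hence $\eta=(S_k-Nt)/\omega$ is asymptotically standard normal given $\bd$, and
\[
\frac{W_k-2k}{2\sqrt k}=\sqrt k\Big(\frac{\pi_0n}{\ell-1}-1\Big)+\frac{\beta\omega}{\sqrt k}\,\eta+o_P(1).
\]
The first term is a function of $\bd$. By Kolchin's theorem it is asymptotically centred normal, with variance $u^2(1-\sigma^2)/2$. So the left side converges to a centred normal law with variance
\begin{equation}\label{binvar}
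1-2\sigma^2u(1-u)-\tfrac12(1+\sigma^2)u^2<1 .
\end{equation}
Since $(\chi^2_{2k}-2k)/(2\sqrt k)\Rightarrow\mathcal N(0,1)$, the error $\Delta(W_k)$ does not tend to zero.\qed

\subsection{Properties of the weighted path length}\ \\
\textbf{Proof of Proposition \ref{equiv}}.
(1) Let $M=M_{\min(k,\ell-1)}$. The event $\{i\le M\}$ is determined by $\bd$ and the first $i-1$ slots. Hence
\[
E(Q_k-\bar Q_k)^2=4E\sum_{i\le M}h_i^2=4E\sum_{i\le M}h_iI_i\le4kE\max_{i\le M}h_i .
\]
Fix $0<\delta<1/2$ and put $m=\lceil\delta n\rceil$. With probability tending to one, at least $cn$ vertices have degree two or more. So \eqref{pairs} and \eqref{dual} give $P(M\le m)\to1$. For every $J$,
\[
\max_{i\le m}h_i\le\frac{Jm+\sum_vd_v\one\{d_v>J\}}{n-m}\longrightarrow\frac{J\delta+1-\sum_{j\le J}j\pi_j}{1-\delta}
\]
in probability. Let $\delta\to0$ and then $J\to\infty$. As $0\le h_i\le1$, we get $E\max_{i\le M}h_i\to0$. The statement about $\Delta(\bar Q_k)$ follows from Theorem \ref{exact}, because the $\chi^2_{2k}$ density is $O(k^{-1/2})$.

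(2) Fix $x>0$, and put $m_0=\lceil x\sqrt{kn}\rceil$ and $t_0=m_0/N\to0$. By \eqref{main}, $\limsup_nP(M_k>m_0)$ tends to zero as $x\to\infty$. With $X_v$ as in Lemma \ref{poi}, we have $Z_m=\sum_vd_v\one\{X_v\ge1\}-m$. Conditioning on $X_w=0$ can only lower the probability that $X_v=0$ for $v\ne w$. So these indicators have nonpositive covariances given $\bd$, and
\[
\Var(Z_m\mid\bd)\le\sum_vd_v^2\min(1,d_vt_0),\qquad m\le m_0 .
\]
Since $\sum_{i\le m}E_\bd h_i=E_\bd R_m$, Lemma \ref{deg} yields
\[
E\max_{m\le m_0}\Big|\sum_{i\le m}h_i-E_\bd R_m\Big|\le\sum_{i\le m_0}\frac{E|Z_{i-1}-E_\bd Z_{i-1}|}{n-i}\le Ct_0\sqrt{n\eps(t_0)}=o(\sqrt k).
\]
Likewise, by \eqref{gb} and Lemma \ref{deg},
\[
E\sup_{t\le t_0}|\tilde\mu(t)-nr(t)|\le\int_0^{t_0}E|\tilde\mu'(s)-nr'(s)|\,ds\le Ct_0\sqrt{n\eps(t_0)}=o(\sqrt k).
\]
With \eqref{mm}, these give $\bar Q_k=2nr(M_k/N)+o_P(\sqrt k)$. Replacing $M_k/N$ by $S_k/n$ costs $O(t_0)$ on $\{M_k\le m_0\}$. Part (1) completes the proof.\qed

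\medskip\noindent\textbf{Proof of Proposition \ref{power}}.
In any strictly binary tree, $(i-1-2k)_+\le Z_{i-1}\le i$ for $i\le M_k$. Fix $x>0$ and put $m=\lfloor\sqrt{2xkn}\rfloor$, so that $k=o(m)$ and $m=o(n)$. By Chebyshev's inequality, both
\[
\frac1k\sum_{i\le m}\frac{i\,e_i}{n-m}\qquad\text{and}\qquad\frac1k\sum_{i\le m}\frac{(i-1-2k)_+\,e_i}n
\]
tend to $x$ in probability. The first is an upper bound for $Q_k/(2k)$ on $\{M_k\le m\}$, and the second is a lower bound on $\{M_k\ge m\}$. Taking $x>z$ and $x<z$ shows that $Q_k/(2k)\to z$ in probability. The two quantiles of $\chi^2_{2k}/(2k)$ used by $\phi$ are bounded away from $0$ and $\infty$, and they tend to $1$ as $k\to\infty$. The conclusion follows.\qed

\end{document}
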